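# Variational Bayesian PCA Is Conservative for Every Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical variational Bayesian (EVB) PCA estimates the rank and the noise variance together, without a tuning parameter. Nakajima et al. (2015) showed that it reports no false component when the signal has bounded rank, and described it as conservative. We ask whether some other signal can make it overfit, and prove that none can. In the large-scale limit, uniformly over all signal matrices, no local minimum of the free energy underestimates the noise variance or overestimates the signal energy, and the global solution never overestimates the rank. We also obtain an oracle inequality, and a necessary and sufficient condition for consistency of the noise variance estimator. These results rest on a sharp trace inequality for signal-plus-noise matrices of arbitrary rank, analogous to the critical Lieb–Thirring inequality. The inequality characterizes variational Bayesian shrinkage as the weakest monotone shrinkage that never attributes to the signal more energy than it has.

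**Keywords:** variational Bayesian learning, principal component analysis, noise variance estimation, free probability, Lieb–Thirring inequality

## 1. Introduction

Variational Bayesian (VB) PCA (Bishop, 1999) prunes unnecessary components automatically. Its global solution is known in analytic form (Nakajima et al., 2013). Nakajima et al. (2015) analyzed the empirical VB (EVB) version, in which the prior variances and the noise variance are also learned. For signals of bounded rank, they proved that the noise variance is estimated consistently, and that EVB may miss a component but does not invent one. For larger ranks, they gave a recovery condition under the assumption that the observed spectrum consists exactly of spikes and an unperturbed Marčenko–Pastur distribution.

These results leave open whether the conservative behavior belongs to the method or to the signals considered. There is a reason to suspect the latter. EVB estimates the noise by subtracting the energy of the retained components from the total, and the energy it assigns to a component is calibrated for an isolated spike. When there are many components, they repel one another, and the leading ones look stronger than they are. Subtracting too much would lower the noise estimate, which would lower the threshold and admit further components. Since the calibration is exact for an isolated spike, there is no safety margin against this feedback.

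In this paper, we show that no signal triggers the feedback. After formulating the problem in Section 2, we proceed in three steps.

1. **We count the components above the noise edge in Section 3.** For a signal of any rank, the fraction of observed singular values above a given level is a tail probability of an explicit free multiplicative convolution.

2. **We prove a sharp energy inequality in Section 4.** Individual components can be overestimated by an arbitrarily large factor, but the assigned energies never add up to more than the true energy.

3. **We derive guarantees for EVB-PCA in Section 5.** They hold uniformly over all signal matrices. The bounds on the noise variance and the energy apply to every local minimum of the free energy.

To our knowledge, the energy inequality is new, and no earlier guarantee for EVB-PCA with estimated noise variance covers arbitrary signals. The monotonicity argument in the second step is adapted from the proof of the sharp Lieb–Thirring inequality by Hundertmark et al. (1998), and its version for Jacobi matrices by Hundertmark and Simon (2002). The formula obtained in the first step makes this argument available for rectangular random matrices.

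Section 6 shows that the inequality cannot be improved and discusses related methods. Section 7 concludes. The proofs are in the appendices.

## 2. Formulation

In this section, we describe the solutions and the data to which our analysis applies.

### 2.1 Empirical Variational Bayesian PCA

Let $V\in\mathbb R^{L\times M}$ be observed, where $\alpha=L/M\le1$. The model is $V=BA^\top+\text{noise}$, with $A\in\mathbb R^{M\times H}$, $B\in\mathbb R^{L\times H}$, and Gaussian noise of variance $\sigma^2$. The rows of $A$ and $B$ have centered Gaussian priors with diagonal covariances $C_A$ and $C_B$.

Under the VB posterior, $A$ and $B$ are independent Gaussians with means $\widehat A,\widehat B$ and row covariances $\Sigma_A,\Sigma_B$. With $\Gamma_A=\widehat A^\top\widehat A+M\Sigma_A$ and $\Gamma_B=\widehat B^\top\widehat B+L\Sigma_B$, the free energy $F$ is given by

$$
\begin{aligned}
2F={}&LM\log(2\pi\sigma^2)+\frac{\|V\|_{\rm Fro}^2-2\operatorname{tr}(\widehat B^\top V\widehat A)+\operatorname{tr}(\Gamma_A\Gamma_B)}{\sigma^2}-(L+M)H\\
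&+M\log\frac{|C_A|}{|\Sigma_A|}+L\log\frac{|C_B|}{|\Sigma_B|}+\operatorname{tr}(C_A^{-1}\Gamma_A)+\operatorname{tr}(C_B^{-1}\Gamma_B).
\end{aligned}\tag{1}
$$

EVB minimizes $F$ over all these variables, including $C_A$, $C_B$ and $\sigma^2$, and returns $\widehat U=\widehat B\widehat A^\top$. A pruned component, whose prior variance tends to zero, contributes nothing to $F$. We therefore identify pruning with reducing $H$, and allow $0\le H\le L$.

### 2.2 Stationary Solutions

Let $V=\sum_{h=1}^L\gamma_h\omega_{b_h}\omega_{a_h}^\top$ be a singular value decomposition, with $\gamma_1\ge\dots\ge\gamma_L$. Define

$$
x(t)=(1+t)\Big(1+\frac\alpha t\Big),\qquad \overline y=\min_{t>0}x(t)=x(\sqrt\alpha)=(1+\sqrt\alpha)^2. \tag{2}
$$

Let $\tau(y)$ be the larger solution of $x(t)=y$, extended by zero:

$$
\tau(y)=\begin{cases}\frac12\Big(y-1-\alpha+\sqrt{(y-1-\alpha)^2-4\alpha}\Big)&\text{if }y\ge\overline y,\\ 0&\text{otherwise.}\end{cases}\tag{3}
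$$

Finally, let $\underline\tau$ be the positive solution of $\log(1+t)+\alpha\log(1+t/\alpha)=t$, and put $\underline x=x(\underline\tau)$.

**Definition 1** *Consider $\widehat\sigma^2>0$ and $\widehat U=\sum_h\widehat\gamma_h\omega_{b_h}\omega_{a_h}^\top$, and write $x_h=\gamma_h^2/(M\widehat\sigma^2)$ and $\tau_h=\gamma_h\widehat\gamma_h/(M\widehat\sigma^2)$. We call $(\widehat U,\widehat\sigma^2)$ a* stationary solution *if*

$$
\text{for each }h,\text{ either }\widehat\gamma_h=0,\text{ or }\tau_h>0\text{ and }x(\tau_h)=x_h,\tag{4}
$$

$$
LM\widehat\sigma^2=\sum_{h=1}^L\gamma_h^2-\sum_{h=1}^L\gamma_h\widehat\gamma_h.\tag{5}
$$

*We call it* thresholded *if, in addition, $\tau_h=\tau(x_h)$ when $x_h\ge\underline x$, and $\widehat\gamma_h=0$ otherwise. We denote the rank of $\widehat U$ by $\widehat H$.*

**Proposition 2** *(Nakajima et al., 2015, Theorem 4, Eq. (27), and Corollary 9) The global EVB solution is a thresholded solution, and $\underline x>\overline y$.*

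The fixed points of their iterative algorithm EVB(Ite) are also thresholded solutions. The fixed points of their local-EVB algorithm, which uses the threshold $\overline y$ in place of $\underline x$, are stationary solutions. The definition also covers local search on the original free energy (the proof is given in Appendix A):

**Lemma 3** *For any $H$, every local minimizer of Eq. (1) gives a stationary solution. The posterior mean of $\|BA^\top\|_{\rm Fro}^2$ at this minimizer is $\sum_h\gamma_h\widehat\gamma_h$.*

Accordingly, we call $\gamma_h\widehat\gamma_h$ the *energy* assigned to the $h$-th component.

### 2.3 Observation Model

We assume that $V=U^*+\mathcal E$. The entries of $\mathcal E$ are drawn independently from a fixed distribution with mean zero, variance $\sigma^{*2}>0$, and finite fourth moment. The signal $U^*$ is an arbitrary deterministic matrix, with rank $H^*$ and singular values $\gamma_1^*\ge\dots\ge\gamma_L^*$. Put

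$$
y_h=\frac{\gamma_h^2}{M\sigma^{*2}},\qquad \nu_h^*=\frac{\gamma_h^{*2}}{M\sigma^{*2}},\qquad \widehat s=\frac{\widehat\sigma^2}{\sigma^{*2}}.\tag{6}
$$

In the large-scale limit, $L,M\to\infty$ with $\alpha$ fixed. We say that an event holds *with high probability* if its probability tends to one **uniformly over all** $U^*\in\mathbb R^{L\times M}$.

The noise variance estimator is governed by

$$
\chi(y)=y-\tau(y)=\begin{cases}y&\text{if }y<\overline y,\\ 1+\alpha+\alpha/\tau(y)&\text{if }y\ge\overline y,\end{cases}\qquad\chi(\infty)=1+\alpha.\tag{7}
$$

Indeed, Eq. (4) gives $\tau_h\le\tau(x_h)$, and Eq. (5) reads $\sum_h(x_h-\tau_h)=L$. Hence every stationary solution satisfies

$$
\Psi_L(\widehat s)\le1,\qquad\text{where}\qquad\Psi_L(s)=\frac1L\sum_{h=1}^L\chi(y_h/s).\tag{8}
$$

We want to show that this is impossible for $\widehat s<1$ in the limit. The difficulty is that $\chi$ is not monotone: pushing an eigenvalue beyond $\overline y$ decreases it.

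## 3. Components above the Noise Edge

In this section, we describe the part of the observed spectrum that lies above $\overline y$.

### 3.1 Random Matrix Theory

We rely on the following known results.

**Proposition 4** *(Yin et al., 1988; Dozier and Silverstein, 2007a, and 2007b, Lemma 2.1) Let $L/M\to\alpha\in(0,1]$. The spectral norm of the noise satisfies $\|\mathcal E\|^2/(M\sigma^{*2})\to\overline y$ in probability, and almost surely for Gaussian noise. If the empirical distribution of $\{\nu_h^*\}$ converges to a compactly supported distribution $\rho$, then that of $\{y_h\}$ converges almost surely to a distribution $\mu_\rho$ determined by $\rho$ and $\alpha$. For $\operatorname{Im}y>0$, the transform $G(y)=\int(y-y')^{-1}d\mu_\rho(y')$ satisfies*

$$
G=\int\frac{d\rho(\nu)}{y(1-\alpha G)-(1-\alpha)-\nu/(1-\alpha G)},\qquad |G|\le\frac1{\sqrt{\alpha|y|}}.\tag{9}
$$

For $\rho=\delta_0$, the limit is the Marčenko–Pastur distribution, which has mean one and upper edge $\overline y$. To cover all signals, we allow $\rho$ to be any distribution on the compact interval $[0,\infty]$. We write $z\rho$ and $\rho_K$ for the laws of $z\nu$ and $\min(\nu,K)$ when $\nu\sim\rho$. Proposition 4 extends as follows (the proof is given in Appendix B):

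**Lemma 5** *For every distribution $\rho$ on $[0,\infty]$, the weak limit $\mu_\rho=\lim_{K\to\infty}\mu_{\rho_K}$ exists on $[0,\infty]$ and has no atom in $[0,\infty)$. The function*

$$\Psi_\rho(s)=\int\chi(y/s)\,d\mu_\rho(y),\qquad\Psi_\rho(0)=1+\alpha,$$

*is continuous on $[0,\infty)$. If the empirical distribution of $\{\nu^*_h\}$ converges to $\rho$, then, in probability, that of $\{y_h\}$ converges to $\mu_\rho$ and $\sup_{0<s\le2}|\Psi_L(s)-\Psi_\rho(s)|\to0$.*

We also use the free multiplicative convolution $\rho\boxtimes\kappa$ of compactly supported distributions on $[0,\infty)$ with positive means (Voiculescu et al., 1992; Mingo and Speicher, 2017). It is the law of $a^{1/2}ba^{1/2}$ for free positive operators $a\sim\rho$ and $b\sim\kappa$. It is also the limiting spectral distribution of the corresponding product of independent bounded random matrices, when one of them is orthogonally invariant. Means multiply under $\boxtimes$, and so do the $S$-transforms, which are defined near $c=0$ by

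$$
S_\rho(c)=\frac{1+c}{c}\,T_\rho^{-1}(c),\qquad T_\rho(z)=\int\frac{z\nu}{1-z\nu}\,d\rho(\nu).
$$

### 3.2 Product Formula

Let $w$ follow the semicircle distribution on $[-2,2]$. For $0<r<1$, let $\kappa_r$ be the law of $(1+r-\sqrt r\,w)^{-1}$. Define its compression $\kappa_r^{(\alpha)}$ by

$$
\kappa_r\boxtimes\big((1-\alpha)\delta_0+\alpha\delta_1\big)=(1-\alpha)\delta_0+\alpha\kappa_r^{(\alpha)},
$$

where the sums denote mixtures. Both $\kappa_r$ and $\kappa_r^{(\alpha)}$ have mean one. For $t>\sqrt\alpha$, put

$$
\zeta_t=\kappa_{r_1(t)}\boxtimes\kappa_{r_2(t)}^{(\alpha)},\qquad r_1(t)=\frac{\alpha(1+1/t)}{t+\alpha},\qquad r_2(t)=\frac{1+\alpha/t}{t+1}.\tag{10}
$$

Both $r_1$ and $r_2$ decrease from one to zero. They are the limiting squared sines of the angles between the true and observed singular vectors of an isolated spike of strength $t$ (Benaych-Georges and Nadakuditi, 2012).

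We obtain the following theorem (the proof is given in Appendix C):

**Theorem 6** *Let $\rho\ne\delta_0$ have compact support in $[0,\infty)$. For all $t>\sqrt\alpha$ and $z>0$,*

$$
\mu_{z\rho}\big((x(t),\infty)\big)=(\rho\boxtimes\zeta_t)\big((t/z,\infty)\big).\tag{11}
$$

For bounded rank, an observed eigenvalue exceeds $x(t)$ in the limit when the corresponding signal eigenvalue exceeds $t$. Theorem 6 with $z=1$ says that the same counting rule holds at any rank, once the signal spectrum has been blurred by $\zeta_t$. The blur preserves the mean, and it weakens as $t$ grows.

## 4. Energy Inequality

For a distribution $\rho$ on $[0,\infty]$, define

$$
D(\rho)=\int\chi\,d\mu_\rho-1,\qquad N(\rho)=\mu_\rho\big((\overline y,\infty]\big),\qquad\xi=\rho\big((0,\infty]\big).\tag{12}
$$

Thus $\xi$ is the fraction of signal components, and $N(\rho)$ is the fraction of observed components above the noise edge. Our central result is the following (the proof is given in Appendix D):

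**Theorem 7** *For every distribution $\rho$ on $[0,\infty]$,*

$$
D(\rho)\ge\sqrt\alpha\int_0^1\big(N(u^{-1}\rho)-N(\rho)\big)\,du\ge0,\tag{13}
$$

$$
D(\rho)\ge(1+\alpha\xi)N(\rho)-\xi.\tag{14}
$$

*Moreover, $D(\rho)>0$ unless $\rho=\delta_0$. In particular, if $\rho$ has compact support in $[0,\infty)$, then*

$$
\int\tau(y)\,d\mu_\rho(y)\le\int\nu\,d\rho(\nu),\tag{15}
$$

*with equality only for $\rho=\delta_0$.*

The inequality cannot be proved one component at a time. For example, let $U^*$ be a typical Gaussian matrix with a small entry variance $\eta\sigma^{*2}$. Every $\nu_h^*$ is then at most about $\eta\overline y$. Nevertheless, a positive fraction of the $y_h$ exceed $\overline y$, and each of them has $\tau(y_h)\ge\sqrt\alpha$. Sums over the leading components can therefore be overestimated by any factor. Sums over the trailing components cannot (the proof is given in Appendix E):

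**Corollary 8** *For every $\varepsilon>0$, with high probability,*

$$
\sum_{h>k}\tau(y_h)\le(1+\varepsilon)\sum_{h>k}\nu_h^*+\varepsilon L\qquad\text{for all }k=0,\dots,L-1.\tag{16}
$$

## 5. Performance Analysis

We now apply the energy inequality to EVB with unknown noise variance.

### 5.1 Absence of Overfitting

Suppose that the noise variance were underestimated. We could then regard the unexplained part of the noise as additional signal. The strict inequality in Theorem 7, applied to the enlarged signal, would contradict Eq. (8). This argument gives the following theorem (the proof is given in Appendix E):

**Theorem 9** *For every $\varepsilon\in(0,1)$, the following hold with high probability. Every stationary solution satisfies*

$$
\widehat\sigma^2\ge(1-\varepsilon)\sigma^{*2},\tag{17}
$$

$$
\sum_{h>k}\gamma_h\widehat\gamma_h\le(1+\varepsilon)\sum_{h>k}\gamma_h^{*2}+\varepsilon LM\sigma^{*2}\qquad\text{for all }k=0,\dots,L-1.\tag{18}
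$$

*Every thresholded solution, including the global EVB solution, satisfies $\widehat H\le H^*$ and*

$$
\gamma_h^*\ge\big(\sqrt{\underline x}-\sqrt{\overline y}-\varepsilon\big)\sqrt M\sigma^*\qquad\text{for all }h\le\widehat H.\tag{19}
$$

Eq. (19) is informative even for a signal of full rank. If EVB reports $\widehat H$ components, then the signal has at least $\widehat H$ singular values that exceed a fixed fraction of the noise edge.

### 5.2 Consistency Condition and Estimation Error

The strictness in Theorem 7 also determines when the noise variance is estimated correctly (the proof is also given in Appendix E):

**Theorem 10** *Consider a sequence of signals for which the empirical distribution of $\{\nu_h^*\}$ converges to a distribution $\rho$ on $[0,\infty]$.*

1. *If $\rho=\delta_0$, then $\widehat\sigma^2\to\sigma^{*2}$ in probability, uniformly over the thresholded solutions.*
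2. *If $\rho\ne\delta_0$, there is $\delta>0$ such that, with probability tending to one, every stationary solution satisfies $\widehat\sigma^2\ge(1+\delta)\sigma^{*2}$ and $\widehat H\le H^*$.*

Passing to subsequences, we see that the EVB noise variance estimator is consistent if and only if $\#\{h:\nu_h^*>\varepsilon\}=o(L)$ for every $\varepsilon>0$. The second part also shows that local-EVB reports no false component when $\rho\ne\delta_0$, although its threshold has no margin over the noise edge.

Theorem 9 places the estimated EVB threshold above the spectral norm of the noise. The usual analysis of singular value thresholding (see, e.g., Bunea et al., 2011) then yields an oracle inequality (the proof is given in Appendix F):

**Corollary 11** *There is a constant $C$, depending only on $\alpha$, such that with high probability every thresholded solution satisfies*

$$
\|\widehat U-U^*\|_{\rm Fro}^2\le C\min_{0\le k\le L/(2\underline x)}\Big(\sum_{h>k}\gamma_h^{*2}+kM\sigma^{*2}\Big).
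$$

## 6. Discussion

In this section, we show that the energy inequality is sharp, and compare our results with earlier work.

### 6.1 Optimality of VB Shrinkage

Consider a shrinkage rule that knows the noise variance and assigns the energies $\gamma_h\widehat\gamma_h=M\sigma^{*2}f(y_h)$. The rules that never overestimate the signal energy can be described completely (the proof is given in Appendix G):

**Theorem 12** *Let $f:[0,\infty)\to[0,\infty)$ be non-decreasing. The bound*

$$\sum_{h=1}^Lf(y_h)\le(1+\varepsilon)\sum_{h=1}^L\nu_h^*+\varepsilon L$$

*holds with high probability for every $\varepsilon>0$ if and only if $f\le\tau$.*

The largest admissible rule, $f=\tau$, is exactly local-EVB shrinkage. Global EVB applies the same rule to the components that it retains. Thus a formula derived from an independence approximation to the posterior is also singled out by a purely frequentist requirement.

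For comparison, the shrinkage that is optimal for the Frobenius loss at bounded rank (Gavish and Donoho, 2017) has $f=\tau-\alpha/\tau$ above the edge, and satisfies the bound. Replacing $\gamma_h$ with the usual bounded-rank estimate of $\gamma_h^*$ gives $f(y)=\sqrt{y\tau(y)}$, which violates it.

### 6.2 Comparison with Other Approaches

Giraud (2011) and Bing and Wegkamp (2019) select the rank under unknown noise variance by penalizing the residual sum of squares. The former proves an oracle inequality of the type in Corollary 11, and the latter prove that the selected rank does not exceed the true one. Their penalties are designed to dominate the noise. For the first component, they charge at least about $(\sqrt L+\sqrt M)^2$ degrees of freedom, which is what a pure noise component can absorb. In EVB, Eq. (5) charges a retained component only $M\chi(x_h)$, which is always smaller and decreases to $L+M$. Domination of the noise therefore does not explain the behavior of EVB.

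The limiting spectrum for signals of proportional rank has been studied in detail, with emphasis on its support and on the separation of eigenvalues (Dozier and Silverstein, 2007b; Capitaine, 2014). Theorem 7 requires no separation between signal and noise.

Unlike the guarantees for the penalized methods, ours are asymptotic and give no rate of convergence. We also leave one question open. When all signal components are visible, so that $N(\rho)=\xi$, Eq. (14) gives $D(\rho)\ge\alpha N(\rho)^2$. We do not know whether this bound holds for every $\rho$.

## 7. Conclusion

We proved that the conservative behavior of EVB-PCA is a property of the method. In the large-scale limit, no signal makes it underestimate the noise variance, overestimate the signal energy, or overestimate the rank. The first two guarantees hold at every local minimum of the free energy. All three follow from a sharp inequality for signal-plus-noise matrices, in which VB shrinkage is the extremal rule.

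## Appendix A. Proof of Lemma 3

For global minimizers, the reduction to diagonal covariances is due to Nakajima et al. (2013). We give a direct argument for local minimizers.

Stationarity in $C_A$ and $C_B$ gives $C_A=\operatorname{diag}(\Gamma_A)/M$ and $C_B=\operatorname{diag}(\Gamma_B)/L$. Rescaling the columns of $A$ and inversely those of $B$, together with their priors, preserves $F$. To show that $\Gamma_B$ is diagonal, we may therefore assume $C_A=I$.

Replace $(A,B)$ with $(AO,BO)$ for an orthogonal matrix $O$, and replace $C_B$ with $\operatorname{diag}(O^\top\Gamma_BO)/L$. Then

$$2F=L\sum_h\log(O^\top\Gamma_BO)_{hh}+\text{const}.$$

Suppose that $(\Gamma_B)_{ij}\ne0$ for some $i\ne j$. A rotation in the $(i,j)$ plane preserves the sum of the two diagonal entries and changes their difference at a nonzero rate. A small rotation in a suitable direction thus decreases their product, contradicting local minimality. Hence $\Gamma_B$ is diagonal, and by symmetry so is $\Gamma_A$.

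The stationarity conditions for the posterior are

$$
\Sigma_A^{-1}=\frac{\Gamma_B}{\sigma^2}+C_A^{-1},\quad\Sigma_B^{-1}=\frac{\Gamma_A}{\sigma^2}+C_B^{-1},\quad\widehat A=\frac{V^\top\widehat B\Sigma_A}{\sigma^2},\quad\widehat B=\frac{V\widehat A\Sigma_B}{\sigma^2}.
$$

It follows that $\Sigma_A$ and $\Sigma_B$ are diagonal, and that $\widehat A$ and $\widehat B$ have orthogonal columns.

Fix a component. Let $a,b$ be its means, $\sigma_a^2,\sigma_b^2$ its variances, and $g_a,g_b$ its entries in $\Gamma_A,\Gamma_B$. Put $t=g_ag_b/(M\sigma^2)>0$. The first two conditions give

$$g_a/\sigma_a^2=M(t+1),\qquad g_b/\sigma_b^2=M(t+\alpha),$$

so that $\|a\|^2/\sigma_a^2=\|b\|^2/\sigma_b^2=Mt$. The last two show that $a$ and $b$ are proportional to a pair of singular vectors. The singular value $\gamma$ satisfies

$$
\gamma^2=\frac{\sigma^4}{\sigma_a^2\sigma_b^2}=M\sigma^2x(t),\qquad\gamma\|a\|\|b\|=b^\top Va=M\sigma^2t=g_ag_b.
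$$

This proves Eq. (4). It also shows that $\sum_h\gamma_h\widehat\gamma_h=\operatorname{tr}(\Gamma_A\Gamma_B)$, which is the posterior mean of $\|BA^\top\|^2_{\rm Fro}$. Stationarity in $\sigma^2$ now gives Eq. (5). ∎

## Appendix B. Proof of Lemma 5

From here on, we write

$$U=\frac{U^*}{\sqrt M\sigma^*},\qquad E=\frac{\mathcal E}{\sqrt M\sigma^*},\qquad\mathcal D(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$

Obtain $U_K$ from $U$ by capping the singular values at $\sqrt K$. For non-real $\lambda$, let $R,R',R_0,R_0'$ be the resolvents $(\lambda-\mathcal D(X))^{-1}$ for $X=U+E,\ U_K+E,\ U,\ U_K$, respectively. The resolvent identity gives

$$R-R'=(I+R\mathcal D(E))(R_0-R_0')(I+\mathcal D(E)R').$$

Hence, for $\sqrt K>|\lambda|$,

$$
\|R-R'\|\le\Big(1+\frac{\|E\|}{|\operatorname{Im}\lambda|}\Big)^2\frac2{\sqrt K-|\lambda|}.
$$

This bound does not depend on $U$. We have $\operatorname{tr}R=\sum_h2\lambda/(\lambda^2-y_h)+(M-L)/\lambda$, and the functions $y\mapsto(\lambda^2-y)^{-1}$, together with the constants, span a dense subspace of $C[0,\infty]$. Applying Proposition 4 to $U_K$ and letting $K\to\infty$ therefore proves both that $\mu_\rho$ exists and that the empirical distribution converges to it.

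By Eq. (9), each $\mu_{\rho_K}$ has a density bounded by $(\pi\sqrt{\alpha y})^{-1}$. The restriction of $\mu_\rho$ to $[0,\infty)$ inherits this bound, and so has no atom. Since $\chi$ is bounded, and continuous on $[0,\infty]$ except at $\overline y$, dominated convergence gives the continuity of $\Psi_\rho$, including at $s=0$.

Let $\Delta_L$ be the difference between the empirical and the limiting distribution functions. The limit is continuous on $[0,\infty)$, so $\Delta_L\to0$ in probability, uniformly on bounded intervals. For $s\le2$ and any $Y>0$, integration by parts gives

$$
|\Psi_L(s)-\Psi_\rho(s)|\le\operatorname{TV}_{[0,\infty]}(\chi)\sup_{y\le2Y}|\Delta_L(y)|+\operatorname{TV}_{[Y,\infty]}(\chi),
$$

where TV denotes total variation. The total variation of $\chi$ is finite, and the last term vanishes as $Y\to\infty$. ∎

## Appendix C. Proof of Theorem 6

We express the count through an auxiliary matrix, compute the moments of that matrix, and identify them by the $S$-transform.

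### C.1 Auxiliary Matrix

Take $E$ Gaussian, and take $U$ of bounded norm with limiting distribution $\rho$. Fix $t>\sqrt\alpha$, and put $y=x(t)$ and $\gamma=\sqrt y$. Almost surely $\lim\|E\|<\gamma$. For large $L$, the Birman–Schwinger matrix

$$
\mathcal K=(\gamma-\mathcal D(E))^{-1/2}\,\mathcal D(U)\,(\gamma-\mathcal D(E))^{-1/2}
$$

is therefore symmetric with bounded norm. The matrices $\gamma-\mathcal D(E+uU)$ and $I-u\mathcal K$ are congruent. By Sylvester's law of inertia, for $u>0$,

$$
\#\{\text{singular values of }E+uU\text{ above }\gamma\}=\#\{\text{eigenvalues of }\mathcal K\text{ above }1/u\}.\tag{20}
$$

Let $\Lambda(z)=\int\log(y-y')\,d\mu_{z\rho}(y')$ for small $z\ge0$. Taking determinants and using Proposition 4, we obtain, for small real $u$,

$$
\frac1L\log\det(I-u\mathcal K)=\frac1L\log\frac{\det\big(y-(E+uU)(E+uU)^\top\big)}{\det(y-EE^\top)}\to\Lambda(u^2)-\Lambda(0).
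$$

The functions on the left are analytic and uniformly bounded on a disc around $u=0$. By Vitali's theorem, their Taylor coefficients converge. The limit is even in $u$, so $L^{-1}\operatorname{tr}\mathcal K^n\to0$ for odd $n$, and

$$
\sum_{n\ge1}z^n\lim\frac{\operatorname{tr}\mathcal K^{2n}}{2L}=-z\Lambda'(z).\tag{21}
$$

The same argument, applied to the resolvent, shows that $G=\int(y-y')^{-1}d\mu_{z\rho}(y')$ is analytic in $z$ near zero.

### C.2 Moments

Define

$$
q=\gamma(1-\alpha G),\qquad p=q-\frac{1-\alpha}\gamma,\qquad c=T_\rho\Big(\frac z{pq}\Big).\tag{22}
$$

At $z=0$, the Marčenko–Pastur transform is $G=1/(t+\alpha)$. The corresponding values are $p_0=(t+\alpha)/\gamma$ and $q_0=(t+1)/\gamma$, with $p_0q_0=t$. Hence, for small $z$, we have $p,q>0$, and $pq>z\nu$ on the support of $\rho$. These inequalities persist when $\gamma$ is increased with $y=\gamma^2$, because $\gamma G$ decreases.

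In these variables, Eq. (9) for $z\rho$ reads $\gamma G=\int q\,(pq-z\nu)^{-1}d\rho=(1+c)/p$. Together with Eq. (22), this gives

$$
p(\gamma-q)=\alpha(1+c),\qquad q(\gamma-p)=1+\alpha c.\tag{23}
$$

These are the conditions for

$$
J=\alpha\int\log(pq-z\nu)\,d\rho(\nu)+(1-\alpha)\log\frac q\gamma+(\gamma-p)(\gamma-q)
$$

to be stationary in $p$ and $q$. (Log-determinant formulas of this type are familiar from Hachem et al., 2007.) Along the solution, we therefore have

$$
\frac{dJ}{d\gamma}=-\frac{1-\alpha}\gamma+2\gamma-p-q=2\alpha\gamma G=\alpha\frac{\partial\Lambda}{\partial\gamma}.
$$

Both $J$ and $\alpha\Lambda$ equal $\alpha\log\gamma^2+o(1)$ as $\gamma\to\infty$. Thus $J=\alpha\Lambda$. Differentiating in $z$, and using stationarity again, gives

$$
-z\Lambda'(z)=c.\tag{24}
$$

### C.3 Factorization

Eliminating $q$ from the first equation in (23), and $p$ from the second, gives

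$$
p+\frac{\alpha(1+c)}p=\gamma-\frac{1-\alpha}\gamma,\qquad q+\frac{1+\alpha c}q=\gamma+\frac{1-\alpha}\gamma.
$$

The right-hand sides do not depend on $z$. Since $\alpha/p_0^2=r_1(t)$ and $1/q_0^2=r_2(t)$, the ratios $P=p/p_0$ and $Q=q/q_0$ satisfy

$$
P+\frac{r_1(1+c)}P=1+r_1,\qquad Q+\frac{r_2(1+\alpha c)}Q=1+r_2.\tag{25}
$$

We compare these equations with the $S$-transform of $\kappa_r$. We have $T_{\kappa_r}(v)=vg$, where $g=\mathbb E(1+r-v-\sqrt r\,w)^{-1}$. The semicircle equation is $1/g+rg=1+r-v$, and $g=1$ at $v=0$. At the argument $c=vg$, the $S$-transform equals $(1+c)/g=1/g+v$. Therefore

$$
S_{\kappa_r}(c)+\frac{r(1+c)}{S_{\kappa_r}(c)}=1+r,\qquad S_{\kappa_r}(0)=1.
$$

Since $r<1$, this equation has a unique solution near one for small $c$.

The distribution $(1-\alpha)\delta_0+\alpha\delta_1$ has the $S$-transform $(1+c)/(\alpha+c)$. The definition of the compression then gives $S_{\kappa_r^{(\alpha)}}(c)=S_{\kappa_r}(\alpha c)$. Thus Eq. (25) says that $PQ=S_{\zeta_t}(c)$, and Eq. (22) gives

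$$
z/t=PQ\,T_\rho^{-1}(c)=T_{\rho\boxtimes\zeta_t}^{-1}(c).
$$

By Eqs. (21) and (24), $(2L)^{-1}\operatorname{tr}(t\mathcal K^2)^n$ converges to the $n$-th moment of $\rho\boxtimes\zeta_t$ for every $n\ge1$. The odd moments of $\mathcal K$ vanish in the limit, and its norm is bounded. Hence the right-hand side of Eq. (20), divided by $L$, converges to $(\rho\boxtimes\zeta_t)((t/u^2,\infty))$ for every $u>0$ such that $t/u^2$ is not an atom. The left-hand side, divided by $L$, converges to $\mu_{u^2\rho}((y,\infty))$.

This proves Eq. (11) for all but countably many $z$. Its left-hand side is continuous in $z$, by Weyl's inequality and the absence of atoms. Its right-hand side is right-continuous in $t/z$. The identity therefore holds for all $z>0$. ∎

## Appendix D. Proof of Theorem 7

For compactly supported distributions, write $\kappa'\preceq\kappa$ if $\int\phi\,d\kappa'\le\int\phi\,d\kappa$ for every convex $\phi$ on $\mathbb R$. When the means are equal, it suffices to check the functions $\phi(v)=(v-k)_+$.

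### D.1 Convex Order

**Lemma 13** *Let $w$ be a random variable with values in a compact interval, on which $f_i(w)=(b_i-a_iw)^{-1}$ is positive and finite for $i=1,2$. If $a_1>a_2>0$ and $\mathbb Ef_1(w)=\mathbb Ef_2(w)$, then $\operatorname{law}f_2(w)\preceq\operatorname{law}f_1(w)$.*

*Proof.* The function $1/f_2-1/f_1$ is affine and increasing. Since the means are equal, it vanishes at some $w_0$ in the interval. Thus $f_1-f_2$ has the sign of $w-w_0$. For convex $\phi$ with right derivative $\phi'$, the function $\phi'(f_2)$ is non-decreasing, so

$$\phi(f_1)-\phi(f_2)\ge\phi'(f_2)(f_1-f_2)\ge\phi'(f_2(w_0))(f_1-f_2).$$

Taking expectations proves the claim. ∎

The next lemma is known; see Soong (2026) for a more general statement. We include a short proof.

**Lemma 14** *For compactly supported distributions on $[0,\infty)$, $\kappa'\preceq\kappa$ implies $\rho\boxtimes\kappa'\preceq\rho\boxtimes\kappa$.*

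*Proof.* By Strassen (1965), there are bounded random variables $b\sim\kappa$ and $b'\sim\kappa'$ with $\mathbb E[b\mid b']=b'$. Let $a\sim\rho$ be free from the pair $(b,b')$, in a von Neumann algebra with trace $\varphi$.

The product of $b-b'$ with any bounded function of $b'$ is centered. By freeness and the trace property, $b-b'$ is then orthogonal to every alternating product of centered functions of $a$ and of $b'$. It is therefore orthogonal to the algebra that $a$ and $b'$ generate. This algebra contains the spectral projection $e$ of $a^{1/2}b'a^{1/2}$ for $(k,\infty)$. Hence

$$
\varphi\big((a^{1/2}b'a^{1/2}-k)_+\big)=\varphi\big(e\,(a^{1/2}ba^{1/2}-k)\big)\le\varphi\big((a^{1/2}ba^{1/2}-k)_+\big).
$$

The two convolutions have the same mean, which completes the proof. ∎

The following is a continuous version of the summation argument of Hundertmark et al. (1998).

**Lemma 15** *Let $(m_t)_{t\ge t_0}$, with $t_0>0$, be compactly supported distributions on $[0,\infty)$ with mean $\overline m$, such that $m_{t'}\preceq m_t$ for $t'>t$. Let $n$ be non-increasing with $0\le n(t)\le m_t([t,\infty))$. Then*

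$$
t_0n(t_0)+\int_{t_0}^\infty n(t)\,dt\le\int_0^{t_0}m_{t_0}((k,\infty))\,dk+\int_{t_0}^\infty n(t)\,dt\le\overline m.
$$

*Proof.* The first inequality is immediate. Put $I(t)=\int(v-t)_+\,dm_t(v)$. For $t'>t$,

$$I(t)\ge\int(v-t)_+\,dm_{t'}(v)\ge I(t')+(t'-t)\,n(t').$$

Summing over finer and finer partitions gives $I(t_0)\ge\int_{t_0}^\infty n(t)\,dt$. Finally, $I(t_0)=\overline m-\int_0^{t_0}m_{t_0}((k,\infty))\,dk$. ∎

### D.2 Proof of Eq. (13)

For $\rho=\delta_0$, all terms in Eqs. (13) and (14) vanish. Assume for now that $\rho\ne\delta_0$ has compact support in $[0,\infty)$. Since $\int y\,d\mu_\rho=1+\int\nu\,d\rho$, we have

$$
D(\rho)=\int\nu\,d\rho-\int\tau\,d\mu_\rho.\tag{26}
$$

Lemma 13 gives $\kappa_{r'}\preceq\kappa_r$ for $r'<r$, and Lemma 14 gives the same order for the compressions. Since $r_1$ and $r_2$ decrease, Lemma 14 shows that $m_t=\rho\boxtimes\zeta_t$ decreases in the convex order. Its mean is $\int\nu\,d\rho$.

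By Theorem 6, $n(t)=\mu_\rho((x(t),\infty))$ equals $m_t((t,\infty))$. Apply Lemma 15, substitute $k=t_0u$, and use Theorem 6 with $z=1/u$. For every $t_0>\sqrt\alpha$, this gives

$$
t_0\int_0^1\mu_{u^{-1}\rho}\big((x(t_0),\infty)\big)\,du+\int_{t_0}^\infty n(t)\,dt\le\int\nu\,d\rho.
$$

Letting $t_0\downarrow\sqrt\alpha$, we obtain

$$
\sqrt\alpha\int_0^1N(u^{-1}\rho)\,du+\int_{\sqrt\alpha}^\infty n(t)\,dt\le\int\nu\,d\rho.
$$

On the other hand, $\int\tau\,d\mu_\rho=\sqrt\alpha N(\rho)+\int_{\sqrt\alpha}^\infty n(t)\,dt$. With Eq. (26), this proves the first inequality in (13). The integrand in (13) is non-negative, because the right-hand side of Eq. (11) is non-decreasing in $z$.

### D.3 Proof of Eq. (14)

If $\xi=1$, the claim follows from $\chi\ge0$ on $[0,\overline y]$ and $\chi\ge1+\alpha$ above $\overline y$. Let $0<\xi<1$ and $\beta=\alpha(1-\xi)$. Denote by $x_\beta$ and $\tau_\beta$ the functions (2) and (3) with $\beta$ in place of $\alpha$. This reduced aspect ratio also appears in the noise estimator of Kritchman and Nadler (2008).

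Take $E$ Gaussian, and take $U$ of bounded norm, supported on the first $\lfloor\xi L\rfloor$ rows. Split $U+E$ into these rows $X_1$ and the remaining rows $X_0$. Then

$$(U+E)^\top(U+E)=X_1^\top X_1+W,\qquad W=X_0^\top X_0.$$

The two terms are independent, and $W$ is orthogonally invariant. By Proposition 4, the spectral distribution of $X_1^\top X_1$ converges to a compactly supported distribution $\pi$, whose mean is $\alpha(\xi+\int\nu\,d\rho)$. Also $\|W\|\to(1+\sqrt\beta)^2<\overline y$.

Let $w$ follow the limiting spectral distribution of $W$. The Marčenko–Pastur formula gives

$$\mathbb E\frac{t}{x_\beta(t-1)-w}=1\qquad\text{for }t>1+\sqrt\beta.$$

Let $m_t$ be the free multiplicative convolution of $\pi$ with the law of this ratio. By Lemmas 13 and 14, $m_t$ decreases in the convex order.

For $y=x_\beta(t-1)$, congruence shows that the number of eigenvalues of $X_1^\top X_1+W$ above $y$ equals the number of eigenvalues of

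$$t\,(y-W)^{-1/2}X_1^\top X_1(y-W)^{-1/2}$$

above $t$. Dividing by $M$ and passing to the limit gives $\alpha\mu_\rho((y,\infty))\le m_t([t,\infty))$. Lemma 15 with $t_0=1+\tau_\beta(\overline y)$ now yields

$$
\int_{y>\overline y}(1+\tau_\beta(y))\,d\mu_\rho(y)\le\xi+\int\nu\,d\rho.
$$

For $v\ge\sqrt\alpha$, we have

$$x_\beta(v+\alpha\xi)=v+1+\alpha+\frac{\beta}{v+\alpha\xi}\le x(v).$$

Hence $\tau_\beta(y)\ge\tau(y)+\alpha\xi$ for $y\ge\overline y$. Substituting this bound and using Eq. (26) proves Eq. (14).

### D.4 General Distributions and Strictness

For general $\rho$, apply Eqs. (13) and (14) to $\rho_K$, which has the same $\xi$. By Lemma 5, $D(\rho_K)\to D(\rho)$, and $N(u^{-1}\rho_K)\to N(u^{-1}\rho)$ for every $u>0$. Both inequalities, and the non-negativity of the integrand, pass to the limit.

Now let $\xi>0$. If $N(\rho)\ge\xi$, Eq. (14) gives $D(\rho)\ge\alpha\xi^2>0$. If $N(\rho)<\xi$, Weyl's inequality gives

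$$N(u^{-1}\rho)\ge\rho((5\overline yu,\infty])\to\xi\qquad\text{as }u\downarrow0.$$

The integrand in Eq. (13) is then positive for all small $u$, so again $D(\rho)>0$. Eq. (15) follows from Eq. (26). ∎

## Appendix E. Proof of Corollary 8, Theorem 9, and Theorem 10

**Lemma 16** *For every $\rho$ and every $0\le s<1$, $\Psi_\rho(s)>1$.*

*Proof.* The case $s=0$ holds by definition. For $0<s<1$, we may compute $\mu_\rho$ with Gaussian noise. Write $E=\sqrt{1-s}\,E_1+\sqrt s\,E_2$ with independent copies $E_1,E_2$. Then

$$\frac{U+E}{\sqrt s}=U'+E_2,\qquad U'=\frac{U+\sqrt{1-s}\,E_1}{\sqrt s}.$$

By Lemma 5, the distribution of the squared singular values of $U'$ converges in probability to some $\rho'$ with no atom at zero. Condition on $E_1$ along an almost surely convergent subsequence. A second application of Lemma 5 shows that $\mu_{\rho'}$ is the law of $y/s$ under $\mu_\rho$. Hence $\Psi_\rho(s)=1+D(\rho')>1$ by Theorem 7. ∎

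### E.1 Noise Variance and Rank

We claim that, for every $s_0\in(0,1)$, with high probability,

$$
\Psi_L(s)>1\qquad\text{for all }0<s\le s_0.\tag{27}
$$

Otherwise, there is a sequence of signals along which the failure probability stays bounded away from zero. Since $[0,\infty]$ is compact, we may assume that their empirical distributions converge to some $\rho$. Lemmas 5 and 16 give $\min_{[0,s_0]}\Psi_\rho>1$, and the uniform convergence in Lemma 5 gives a contradiction.

Eqs. (8) and (27) prove Eq. (17). If a thresholded solution retains the $h$-th component, then $y_h\ge\underline x\widehat s$. Weyl's inequality gives

$$\sqrt{\nu_h^*}\ge\sqrt{\underline x\widehat s}-\|E\|.$$

Eq. (17) with a smaller $\varepsilon$, together with Proposition 4, proves Eq. (19). Since $\underline x>\overline y$, the lower bound is positive for small $\varepsilon$, and so $\widehat H\le H^*$.

### E.2 Energy

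We may assume $\varepsilon<1$. Put $s_0=1-\varepsilon/4$ and $f_0(y)=s_0\tau(y/s_0)$.

The variable $\operatorname{tr}(U^\top E)$ has mean zero and variance $\|U\|_{\rm Fro}^2/M$. With high probability, therefore,

$$2\operatorname{tr}(U^\top E)\le2\|U\|_{\rm Fro}\le\varepsilon\|U\|_{\rm Fro}^2+1/\varepsilon.$$

Since $\|E\|_{\rm Fro}^2/L\to1$, we get $\sum_hy_h\le(1+\varepsilon)\sum_h\nu_h^*+(1+\varepsilon/4)L$. Combining this with Eq. (27), we have with high probability

$$
\sum_hf_0(y_h)=\sum_hy_h-Ls_0\Psi_L(s_0)\le(1+\varepsilon)\sum_h\nu_h^*+\frac{\varepsilon L}2.\tag{28}
$$

For a given $k$, delete the $k$ leading components of $U$, keep the same noise, and call the resulting observed eigenvalues $y_j^{(k)}$. Weyl's inequality gives $y_{k+j}\le y_j^{(k)}$. Since $f_0$ is non-negative and non-decreasing, Eq. (28) for the modified signal gives

$$
\sum_{h>k}f_0(y_h)\le(1+\varepsilon)\sum_{h>k}\nu_h^*+\frac{\varepsilon L}2.\tag{29}
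$$

Fix $\delta>0$. By uniformity in the signal and a union bound, Eq. (29) holds with high probability for all multiples $k$ of $\lceil\delta L\rceil$ at once. For any other $k$, the sum has at most $\delta L$ additional terms, each of which satisfies

$$f_0(y_h)\le y_h\le(1+\varepsilon)\nu_h^*+(1+1/\varepsilon)\|E\|^2.$$

For small enough $\delta$, Eq. (29) thus holds for all $k$, with $\varepsilon L$ in place of $\varepsilon L/2$.

The ratio $\tau(y)/y$ is non-decreasing, so $s\tau(y/s)\le f_0(y)$ for all $s\ge s_0$. Taking $s=1$ proves Corollary 8. By Eq. (27), every stationary solution has $\widehat s\ge s_0$, and hence

$$\frac{\gamma_h\widehat\gamma_h}{M\sigma^{*2}}\le\widehat s\,\tau(y_h/\widehat s)\le f_0(y_h).$$

This proves Eq. (18) and completes the proof of Theorem 9. ∎

### E.3 Consistency

By Eq. (7), a thresholded solution satisfies

$$
0\le x_h-\tau_h\le\min(x_h,\underline x).\tag{30}
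$$

Eq. (5) therefore gives $1\le L^{-1}\sum_h\min(y_h/\widehat s,\underline x)$. The right-hand side is non-increasing in $\widehat s$. If $\rho=\delta_0$, its value at $1+\varepsilon$ converges to $1/(1+\varepsilon)<1$. Hence $\widehat s<1+\varepsilon$ with probability tending to one. Together with Eq. (17), this proves the first part of Theorem 10.

If $\rho\ne\delta_0$, Theorem 7 and Lemma 16 give $\Psi_\rho>1$ on $[0,1]$. By continuity, the same holds on $[0,1+\delta]$ for some $\delta\in(0,1)$. Lemma 5 and Eq. (8) imply that, with probability tending to one, every stationary solution has $\widehat s>1+\delta$. Every retained component then satisfies

$$y_h\ge\overline y\,\widehat s>(1+\delta)\overline y>\|E\|^2,$$

where the last inequality also holds with probability tending to one. By Weyl's inequality, this requires $h\le H^*$. ∎

## Appendix F. Proof of Corollary 11

Let $\lambda=\sqrt{M\underline x}\,\widehat\sigma$, and fix $\theta$ with $\sqrt{\overline y/\underline x}<\theta<1$. By Theorem 9, with high probability, $\|\mathcal E\|\le\theta\lambda$ for every thresholded solution. We may also assume $\|\mathcal E\|_{\rm Fro}^2\le2LM\sigma^{*2}$.

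A discarded component has $\gamma_h<\lambda$. By Eq. (30), a retained component has $0\le\gamma_h-\widehat\gamma_h\le\lambda^2/\gamma_h\le\lambda$. Thus $\|\widehat U-U^*\|\le2\lambda$.

Let $r$ be the number of $h$ with $\gamma_h^*\ge(1-\theta)\lambda$, and let $U_r^*$ consist of these components. Weyl's inequality gives $\widehat H\le r$. The matrix $\widehat U-U_r^*$ therefore has rank at most $2r$ and spectral norm at most $3\lambda$. For every $k$,

$$
\begin{aligned}
\|\widehat U-U^*\|_{\rm Fro}^2&\le36r\lambda^2+2\sum_{h>r}\gamma_h^{*2}\le\frac{36}{(1-\theta)^2}\sum_h\min(\gamma_h^{*2},\lambda^2)\\
&\le\frac{36}{(1-\theta)^2}\Big(k\lambda^2+\sum_{h>k}\gamma_h^{*2}\Big).
\end{aligned}
$$

Eqs. (5) and (30) give $L\le k\underline x+\sum_{h>k}x_h$. For $k\le L/(2\underline x)$, this and the Eckart–Young theorem imply

$$
M\widehat\sigma^2\le\frac2L\sum_{h>k}\gamma_h^2\le\frac4L\Big(\sum_{h>k}\gamma_h^{*2}+\|\mathcal E\|_{\rm Fro}^2\Big).
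$$

Hence $k\lambda^2\le2\sum_{h>k}\gamma_h^{*2}+8\underline xkM\sigma^{*2}$, which completes the proof. ∎

## Appendix G. Proof of Theorem 12

If $f\le\tau$, the bound follows from Corollary 8. Conversely, suppose that $f(y_0)>\tau(y_0)$ for some $y_0$.

If $y_0<\overline y$, take $U^*=0$. A positive limiting fraction of the $y_h$ exceed $y_0$, so the bound fails for small $\varepsilon$.

If $y_0\ge\overline y$, choose $t$ and $\nu$ with $\tau(y_0)<t<\nu<f(y_0)$. Let $\rho$ have mass $\xi$ at $\nu$ and mass $1-\xi$ at zero, and let $d$ be the variance of $\zeta_t$. By the formula for second moments of free products, $\rho\boxtimes\zeta_t$ has mean $\xi\nu$ and second moment $\xi\nu^2+\xi^2\nu^2d$. It also has mass at least $1-\xi$ at zero.

Removing mass $1-\xi$ at zero leaves a positive measure $m$ of total mass $\xi$, with $\int(v-\nu)^2dm(v)=\xi^2\nu^2d$. Theorem 6 and Chebyshev's inequality give

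$$
\mu_\rho\big((x(t),\infty)\big)=m\big((t,\infty)\big)\ge\xi-\frac{\xi^2\nu^2d}{(\nu-t)^2}.
$$

Since $x(t)>y_0$, signals with $\lfloor\xi L\rfloor$ components of strength $\nu$ satisfy

$$\frac1L\sum_hf(y_h)\ge f(y_0)\big(\xi-O(\xi^2)\big)-o_P(1),\qquad\frac1L\sum_h\nu_h^*\to\xi\nu.$$

Because $f(y_0)>\nu$, the bound fails when $\xi$, and then $\varepsilon$, are chosen small enough. ∎
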